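\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\boldsymbol{\imath}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Pei}[1]{P_{\mathrm{e},#1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Droop Control \& Economic Optimality in Lossy Meshed Microgrids:
An Exact Cycle Criterion at Constant Voltage Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an uncongested lossless microgrid, the stable steady states of
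frequency droop control coincide with the minimizers of quadratic economic
dispatch problems. We determine when this equivalence survives line losses
and cycles. We assume constant voltage magnitudes, line angle limits below
the impedance angles, and a demand that exceeds the scheduled generation.
For operating points with no active line limit, we prove that the
equivalence holds for all admittance magnitudes, loads, and ratings if and
only if every cycle satisfies a trigonometric inequality. This criterion
gives sharp thresholds. If the longest cycle has $m$ lines, all impedance
angles up to $\varphi$ are admissible exactly when $(m-1)\varphi\le\pi$ or
$\varphi\le\min\{\pi/4,w\}$, where $w$ is the smallest line angle that lets
the phases wind around a cycle. If the lines have an arbitrary common
resistance-to-reactance ratio and angle limits below $\gamma\le w$, the
critical cycle length is $(24+o(1))/\gamma^4$ as $\gamma\to0$. For
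$\gamma=15^\circ$ it lies between 3600 and 5200. On trees we also allow
active line limits, provided that some droop steady state is feasible.
Finally, when the criterion holds and the optimum is strictly feasible, the
normalized optimal droop coefficients form the unique Nash equilibrium of a
game in which each inverter observes only its own parameters and the
frequency.
\end{abstract}

\section{Introduction}

An islanded microgrid balances its load through power electronic
inverters, most often by frequency droop control. The droop coefficients
decide how the load is divided, and hence what it costs to serve it.
D\"orfler, Simpson-Porco, and Bullo \cite[Section~V]{DSB} made this link
exact. Every strictly feasible minimizer of a quadratic AC economic
dispatch is a stable droop steady state, and every strictly feasible droop
steady state globally minimizes such a dispatch. The droop coefficients
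$D_i$ and the cost coefficients $\alpha_i$ are related by
$D_i=\beta/\alpha_i$.

That theorem concerns acyclic networks with lossless power flow equations.
A uniform resistance-to-reactance ($R/X$) ratio is admitted by rotating the
complex powers, in which case the costs apply to the rotated powers. Cycles
and nonuniform ratios are left open in \cite{DSB}. We address both, with
costs on the actual active powers.

\textit{Optimal Frequency Control:}
In lossless networks the power balance is a single linear constraint.
Optimality of frequency control has accordingly been extended to meshed
lossless networks, general convex costs, and generation limits
\cite{ZMD,DG}. Power-limiting droop control is analyzed for linear flows in
\cite{IG}. For lossy networks, controllers based on communication
\cite{KBKH} or on estimated loss factors \cite{XDS} have been proposed. The
first-order optimality conditions with losses are the classical penalty
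factor equations \cite{WW}. Since the dispatch is nonconvex, they do not by
themselves imply optimality.

\textit{Geometry of Lossy Power Flows:}
Global optimality depends on the shape of the set of achievable injections.
On trees, convexification preserves its Pareto front \cite{ZT,LTZ}. In
particular, \cite{LTZ} constructs supporting prices on lossy trees under the
angle condition used here. Related results for weakly cyclic networks with
cycles of length three are given in \cite{MSL}. On any graph, the line flows
are convex while the line angles stay below $\arctan(R/X)$; see
\cite[Chapter~15]{RB} and the discussion in \cite{LTZ}. This range vanishes
as the lines become inductive. Uniqueness of lossy power flows and its
relation to cycles and winding numbers are studied in \cite{ZPLB,DJB}. To
our knowledge, none of these works identifies the lossy networks on which
the equivalence of \cite{DSB} holds.

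\textit{Contributions and Contents:}
Section~\ref{sec:model} states the model and the standing assumptions:
constant voltage magnitudes, angle limits below the impedance angles, and a
net deficit of scheduled generation. Section~\ref{sec:primary} shows that,
on every network, a minimizer with no active line limit is a locally stable
droop steady state.

Section~\ref{sec:main} contains the main result. For points with no active
line limit, the converse holds for all admittance magnitudes, loads, and
ratings if and only if each cycle satisfies an explicit inequality.
Generation limits may be active. On trees, line limits may be active too,
as long as one feasible droop steady state exists.

Section~\ref{sec:thresholds} evaluates the criterion. For every graph we
find the exact range of admissible impedance angles, both for heterogeneous
and for uniform lines. For uniform lines with angle limits below $\gamma$
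and without winding, we show that the critical cycle length is asymptotic
to $24/\gamma^4$. This result covers inductive meshed networks in which the
line flows are not convex.

Section~\ref{sec:game} replaces the rule $D_i=\beta/\alpha_i$ by a local
rule that is exact under losses, when the criterion holds and the optimum
is strictly feasible. Section~\ref{sec:conclusions} concludes.

\subsection*{Preliminaries and Notation}

\emph{Graphs:} Let $G=(\mc V,\mc E)$ be a simple connected graph with
$n\ge2$ nodes. An \emph{arc} $e=(i,j)$ is an edge with a direction. A
\emph{cycle} is a simple cycle of length at least three together with an
orientation. We write $m$ for the length of a longest cycle, with $m=0$ for
a tree.

\emph{Matrices:} The vector of ones is $\one$, and vector inequalities are
componentwise. Suppose that a matrix has zero row sums, negative entries on
all arcs of $G$, and zeros in the other off-diagonal positions. Then it has
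rank $n-1$ and a positive left null vector, and each of its proper principal
submatrices has a nonnegative inverse \cite[Chapter~6]{BP}.

\emph{Angles:} Let $\ii=\sqrt{-1}$. For $\theta$ in the torus $\torus^n$ and
an arc $e=(i,j)$, let $\theta_e=\theta_{ij}\in(-\pi,\pi]$ represent
$\theta_i-\theta_j$. If all $|\theta_e|<\pi$, then
$\sum_{e\in c}\theta_e\in2\pi\mathbb Z$ for each cycle $c$, and $\theta$
\emph{winds} around $c$ when this sum is nonzero. The \emph{winding angle}
of $G$ is
\begin{equation*}
w=\inf\bigl\{\max\nolimits_e|\theta_e| :
\theta\text{ winds around some cycle}\bigr\},
\end{equation*}
with $w=\infty$ for a tree. If cycles of length at most $k$ span the real
cycle space, then $w\ge2\pi/k$. In particular, $w\ge 2\pi/m$ when $G$ has a
cycle.

\section{Lossy Microgrids and their Control Objectives}
\label{sec:model}

\subsection{AC Circuits and Modeling Assumptions}

Line $\{i,j\}$ has impedance $|Z_{ij}|e^{\ii\varphi_{ij}}$, where
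$\varphi_{ij}\in(0,\pi/2]$ is its \emph{impedance angle}. Its $R/X$ ratio is
$\cot\varphi_{ij}$, so it is lossless when $\varphi_{ij}=\pi/2$. Bus $i$ has
voltage $E_ie^{\ii\theta_i}$. As in \cite{DSB}, the magnitudes $E_i>0$ are
constant. With $a_{ij}=E_iE_j/|Z_{ij}|$, the active power injected at bus
$i$ is
\begin{equation}\label{eq:flow}
\Pei{i}(\theta)=d_i+\sum_{j\sim i}a_{ij}
\Bigl[\tfrac{E_i}{E_j}\cos\varphi_{ij}-\cos(\theta_{ij}+\varphi_{ij})\Bigr].
\end{equation}
The constant $d_i\ge0$ is a demand located at the bus. It has the same
effect as a separate load attached by a strong lossless line. Line losses
are nonnegative, so $\sum_i\Pei{i}(\theta)\ge\sum_i d_i$.

Each line has an angle limit $\gamma_{ij}$, and we assume that
\begin{equation}\label{eq:limits}
0<\gamma_{ij}<\varphi_{ij},\qquad \{i,j\}\in\mc E.
\end{equation}
In this range the power sent into either end of a line increases with the
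angle at that end \cite{LTZ}. For lossless lines, \eqref{eq:limits} is the
condition $\gamma_{ij}<\pi/2$ of \cite{DSB}. Let $\overline\Delta$ be the
set of $\theta\in\torus^n$ with $|\theta_{ij}|\le\gamma_{ij}$ on all lines.
Let $\Delta$ be the open set where all these inequalities are strict.

\subsection{Primary Droop Control}

The buses consist of loads $\mc V_L$ and inverters $\mc V_I\ne\emptyset$.
With droop coefficients $D_i>0$, the dynamics are
\begin{subequations}\label{eq:droop}
\begin{align}
0&=P_i^*-\Pei{i}(\theta), & i&\in\mc V_L,\\
D_i\dot\theta_i&=P_i^*-\Pei{i}(\theta), & i&\in\mc V_I.
\end{align}
\end{subequations}
Inverter $i$ has rating $\overline P_i$. We assume that each inverter has
spare capacity and that the schedule leaves a net deficit:
\begin{equation}\label{eq:deficit}
0\le P_i^*<\overline P_i\ \ (i\in\mc V_I),\qquad
\sum_{i\in\mc V}P_i^*<\sum_{i\in\mc V}d_i.
\end{equation}
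This includes the case of zero inverter setpoints and positive net demand,
in which the dispatch below minimizes the total generation cost.

\subsection{Tertiary Economic Dispatch}

Let $u_i(\theta)=\Pei{i}(\theta)-P_i^*$ for $i\in\mc V_I$. Given cost
coefficients $\alpha_i>0$, the AC economic dispatch is
\begin{equation}\label{eq:dispatch}
\begin{aligned}
\underset{\theta\in\overline\Delta}{\text{minimize}}\quad
& f(u(\theta))=\sum\nolimits_{i\in\mc V_I}\tfrac12\alpha_iu_i(\theta)^2\\
\text{subject to}\quad
& \Pei{i}(\theta)=P_i^*,\qquad\ \ \, i\in\mc V_L,\\
& \Pei{i}(\theta)\in[0,\overline P_i],\quad i\in\mc V_I.
\end{aligned}
\end{equation}
A feasible point is \emph{strictly feasible} if it lies in $\Delta$ and no
generation limit is active. By \eqref{eq:deficit}, every feasible point
satisfies
\begin{equation}\label{eq:sumu}
\sum\nolimits_{i\in\mc V_I}u_i(\theta)>0.
\end{equation}

A \emph{layout} is a graph together with impedance angles and limits that
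satisfy \eqref{eq:limits}. An \emph{instance} of a layout is a choice of
$|Z_{ij}|$, $E_i$, $d_i$, $\mc V_I$, $P_i^*$, and $\overline P_i$ that
satisfies \eqref{eq:deficit}.

\begin{definition}\textbf{(Equivalence Property).}
A feasible $\theta^*$ is an \emph{optimal point} if it globally minimizes
\eqref{eq:dispatch} for some $\alpha>0$. It is a \emph{droop point} if, for
some $D>0$ and $\omega\in\real$, the curve $\theta^*+\omega t\one$ solves
\eqref{eq:droop} and is locally exponentially stable modulo rotation. A
layout has the \emph{equivalence property} if, in each of its instances,
the optimal points in $\Delta$ are exactly the droop points in $\Delta$.
\end{definition}

\section{Primary Control in Lossy Networks}
\label{sec:primary}

The results in this section hold for every layout and rest on standard
Laplacian arguments; compare \cite{DJB,WW}. For $\theta\in\overline\Delta$,
the Jacobian $J(\theta)=\partial\Pe/\partial\theta$ has zero row sums and
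\begin{equation*}
J_{ij}(\theta)=-a_{ij}\sin(\varphi_{ij}+\theta_{ij})<0,\qquad j\sim i.
\end{equation*}
Hence there is a unique vector $\lambda(\theta)>0$ with $\lambda^TJ=0$ and
$\one^T\lambda=1$. Its entries are the \emph{delivery factors}, that is, the
reciprocals of the classical penalty factors up to scale. They are all equal
in a lossless network.

\begin{lemma}\textbf{(Droop Points).}\label{lem:droop}
A feasible $\theta^*$ is a droop point if and only if $u(\theta^*)>0$. In
that case $\omega<0$ and $u(\theta^*)=|\omega|D$, and $D$ can be any
positive multiple of $u(\theta^*)$.
\end{lemma}

\begin{IEEEproof}
The curve $\theta^*+\omega t\one$ solves \eqref{eq:droop} exactly when
$u(\theta^*)=-\omega D$. By \eqref{eq:sumu}, this forces $\omega<0$ and
$u(\theta^*)>0$. It remains to show that every such solution is stable.

The load block $J_{LL}$ is invertible, so the load angles can be eliminated
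locally. In the rotating frame the linearization is
$-\diag(D)^{-1}J_{\rm red}$, where
$J_{\rm red}=J_{II}-J_{IL}J_{LL}^{-1}J_{LI}$. This matrix $J_{\rm red}$ has
nonpositive off-diagonal entries, and its kernel is spanned by $\one$. By
Gershgorin's theorem, the nonzero eigenvalues of the linearization have
negative real parts. The zero eigenvalue is simple, because its left
eigenvector $(D_i\lambda_i)_{i\in\mc V_I}$ is not orthogonal to $\one$.
\end{IEEEproof}

\begin{lemma}\textbf{(Uncongested Minimizers).}\label{lem:min}
Let $\theta^*\in\Delta$ minimize \eqref{eq:dispatch}, and let
$u^*=u(\theta^*)$. Then $\theta^*$ is a droop point. If $\theta^*$ is
strictly feasible, then $\alpha_iu_i^*/\lambda_i(\theta^*)$ is the same for
all $i\in\mc V_I$.
\end{lemma}

\begin{IEEEproof}
Take distinct inverters $i$ and $k$. Deleting row and column $k$ of $J$
leaves an invertible matrix. So there is a smooth curve $\theta(t)$ through
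$\theta^*$ on which $\Pei{i}$ increases by $t$ and the injections outside
$\{i,k\}$ are constant. Since $\lambda^TJ=0$, the derivative of $\Pei{k}$ at
$t=0$ is $-\lambda_i/\lambda_k$. The derivative of the cost is therefore
\begin{equation}\label{eq:exchange}
\alpha_iu_i^*-\alpha_ku_k^*\lambda_i/\lambda_k.
\end{equation}
By \eqref{eq:sumu}, we can choose $k$ with $u_k^*>0$, so that
$\Pei{k}(\theta^*)>0$. If $u_i^*\le0$, then
$\Pei{i}(\theta^*)<\overline P_i$. The curve is then feasible for small
$t>0$ and \eqref{eq:exchange} is negative, a contradiction. Thus $u^*>0$,
and Lemma~\ref{lem:droop} applies. At a strictly feasible point both signs
of $t$ are allowed, so \eqref{eq:exchange} vanishes.
\end{IEEEproof}

\section{Economic Optimality in Meshed Networks}
\label{sec:main}

\subsection{The Cycle Criterion}

For a vector $\mu>0$ in $\real^n$ and an arc $e=(i,j)$, define
\begin{equation*}
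\kappa_e=\mu_ie^{\ii\varphi_e}+\mu_je^{-\ii\varphi_e},\qquad
\psi_e=\arg\kappa_e\in[-\varphi_e,\varphi_e],
\end{equation*}
with $\arg0=0$. Reversing the arc conjugates $\kappa_e$. With
$\tau_e=\ln(\mu_i/\mu_j)$, we have $\psi_e=\Psi_{\varphi_e}(\tau_e)$, where
\begin{equation}\label{eq:Psi}
\Psi_\varphi(\tau)=\arctan\bigl(\tan\varphi\,\tanh(\tau/2)\bigr)
\end{equation}
for $\varphi<\pi/2$, and
$\Psi_{\pi/2}(\tau)=\frac\pi2\operatorname{sign}\tau$. For $z\in(0,\pi)$,
let
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho(z,\delta)&=\frac{\cos z-\cos(z+\delta)}{\sin z}\\
&=(1-\cos\delta)\cot z+\sin\delta.
\end{aligned}
\end{equation}

\begin{definition}\textbf{(Regular Cycles).}
A pair $(\theta^*,\mu)$ with $\theta^*\in\Delta$ and $\mu>0$ \emph{drives} a
cycle $c$ if $\kappa_e\ne0$ and $z_e:=\theta_e^*+\psi_e>0$ for all $e\in c$.
The cycle is \emph{regular} if
\begin{equation}\label{eq:regular}
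R_c:=\sum\nolimits_{e\in c}\rho(z_e,\theta_e-\theta_e^*)\ge0
\end{equation}
for every pair that drives it and every $\theta\in\overline\Delta$.
\end{definition}

Note that $|z_e|<\pi$ by \eqref{eq:limits}, and that regularity depends only
on the layout.

\begin{theorem}\textbf{(Droop Control \& Lossy Economic Dispatch).}
\label{thm:main}
For any layout, (i) and (ii) are equivalent:
\begin{enumerate}
\item \textbf{\em Equivalence:} in every instance, the optimal points in
$\Delta$ are exactly the droop points in $\Delta$;
\item \textbf{\em Cycle criterion:} every cycle is regular.
\end{enumerate}
Suppose that they hold. Let $\theta^*\in\Delta$ be a droop point with
coefficients $D$, let $u^*=u(\theta^*)$, and let $\alpha$ satisfy
\begin{equation}\label{eq:rule}
D_i=\beta\,\lambda_i(\theta^*)/\alpha_i,\qquad i\in\mc V_I,
\end{equation}
for some $\beta>0$. Then every feasible $\theta$ satisfies
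\begin{equation}\label{eq:gap}
f(u(\theta))\ge f(u^*)+f(u(\theta)-u^*).
\end{equation}
If $\theta^*$ is strictly feasible, then \eqref{eq:rule} is also necessary
for $\theta^*$ to be a minimizer.
\end{theorem}

The proof relies on the following lemma, which splits the weighted sum of
the injections into contributions from cycles.

\begin{lemma}\textbf{(Supporting Prices).}\label{lem:support}
All cycles of a layout are regular if and only if, for all choices of
$|Z_{ij}|$ and $E_i$,
\begin{equation}\label{eq:support}
\lambda(\theta^*)^T\bigl(\Pe(\theta)-\Pe(\theta^*)\bigr)\ge0
\quad\forall\,\theta^*\in\Delta,\ \theta\in\overline\Delta.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For any $\mu>0$, collecting the two terms of each line in \eqref{eq:flow}
gives
\begin{equation}\label{eq:lagr}
\mu^T\Pe(\theta)=\text{const}-\sum\nolimits_{e\in\mc E}
a_e|\kappa_e|\cos(\theta_e+\psi_e).
\end{equation}
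Let $z_e=\theta_e^*+\psi_e$ and $\xi_e=a_e|\kappa_e|\sin z_e$. Then
$\xi_{ji}=-\xi_{ij}$, and differentiating \eqref{eq:lagr} gives
\begin{equation}\label{eq:div}
(\mu^TJ(\theta^*))_i=\sum\nolimits_{j\sim i}\xi_{ij}.
\end{equation}

\emph{Regularity implies \eqref{eq:support}.} Take $\mu=\lambda(\theta^*)$.
By \eqref{eq:div}, $\xi$ is a circulation. A line with $\xi_e=0$ has
$\kappa_e=0$ or $z_e=0$, so its contribution to \eqref{eq:lagr} is smallest
at $\theta^*$. Orient each remaining line so that $\xi_e>0$. Its
contribution to the left side of \eqref{eq:support} is then
$\xi_e\rho(z_e,\theta_e-\theta_e^*)$.

A positive circulation is a sum of constant flows $\xi_c>0$ around directed
cycles: find a directed cycle in the support, subtract its smallest flow,
and repeat. The pair $(\theta^*,\mu)$ drives each of these cycles. Hence the
left side of \eqref{eq:support} is at least $\sum_c\xi_cR_c\ge0$.

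\emph{Inequality \eqref{eq:support} implies regularity.} Suppose that
$(\theta^*,\mu)$ drives $c$ and that $R_c<0$ for some
$\theta\in\overline\Delta$. Set all $E_i=1$. Set
$a_e=1/(|\kappa_e|\sin z_e)$ on $c$, and $a_e=\epsilon$ on all other lines.
Let $\mc C$ be the set of buses on $c$, and let
$\mc O=\mc V\setminus\mc C$.

The Jacobian at $\theta^*$ is $J^c+\epsilon J'$, where $J^c$ is supported on
$\mc C\times\mc C$. Since $\xi_e=1$ along $c$, identity \eqref{eq:div} for
$\epsilon=0$ shows that $\mu_{\mc C}$ spans the left kernel of
$J^c_{\mc C\mc C}$. Along some sequence $\epsilon\to0$, the delivery factors
$\lambda^\epsilon$ converge to a vector $\lambda^0\ge0$ with
$\one^T\lambda^0=1$. The limit satisfies $(\lambda^0)^TJ^c=0$, so
$\lambda^0_{\mc C}=\nu\mu_{\mc C}$ for some $\nu\ge0$.

We claim that $\nu>0$. The columns of $J^c$ indexed by $\mc O$ vanish. Thus
each $\lambda^\epsilon$, and hence $\lambda^0$, annihilates the columns of
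$J'$ indexed by $\mc O$. If $\nu=0$, then $\lambda^0_{\mc O}$ is a nonzero
left null vector of $J'_{\mc O\mc O}$. This is impossible, because
$J'_{\mc O\mc O}$ is a proper principal submatrix of $J^c+J'$.

By \eqref{eq:lagr}, the left side of \eqref{eq:support} converges to
$\nu R_c<0$. So \eqref{eq:support} fails for some $\epsilon>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\textbf{(ii)$\implies$(i):} Optimal points in $\Delta$ are droop points by
Lemma~\ref{lem:min}. Conversely, let $\theta^*\in\Delta$ be a droop point,
and define $\alpha$ by \eqref{eq:rule}. Lemma~\ref{lem:droop} gives
$\alpha_iu_i^*=\beta|\omega|\lambda_i(\theta^*)$. All feasible points have
the same load injections, so
\begin{multline*}
f(u(\theta))-f(u^*)-f(u(\theta)-u^*)\\
=\beta|\omega|\,\lambda(\theta^*)^T\bigl(\Pe(\theta)-\Pe(\theta^*)\bigr).
\end{multline*}
The right side is nonnegative by Lemma~\ref{lem:support}. This proves
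\eqref{eq:gap} and optimality. The necessity of \eqref{eq:rule} follows from
Lemma~\ref{lem:min}.

\textbf{(i)$\implies$(ii):} Suppose that some cycle is not regular.
Lemma~\ref{lem:support} provides line data and points $\theta^*,\theta$ such
that $\lambda^Tv<0$, where $\lambda=\lambda(\theta^*)$ and
$v=\Pe(\theta)-\Pe(\theta^*)$. Make every bus an inverter with $d_i=d$,
$P_i^*=0$, and $\overline P_i=2d$. The vectors $\lambda$ and $v$ do not
depend on $d$.

For large $d$, the point $\theta$ is feasible, $\theta^*$ is strictly
feasible, and $u_i^*=d+O(1)>0$. So $\theta^*$ is a droop point. If it were a
minimizer for some $\alpha$, Lemma~\ref{lem:min} would give
$\alpha_iu_i^*=\beta\lambda_i$ with $\beta>0$. Then
\begin{equation*}
f(u(\theta))-f(u^*)
=\beta\Bigl(\lambda^Tv+\sum\nolimits_i\frac{\lambda_iv_i^2}{2u_i^*}\Bigr),
\end{equation*}
which is negative for large $d$. Thus $\theta^*$ is not optimal.
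\end{IEEEproof}

\begin{remark}\textbf{(Surplus Generation).}
In a lossless network, replacing $\theta$ by $-\theta$ and each inverter
output by its unused capacity turns a surplus into a deficit. With losses,
the deficit assumption cannot be dropped. Join two inverters by a lossy
line, with $E_i=1$, $d_i=d$, $P_i^*=2d$, and $\overline P_i=3d$. Then
$\theta^*=0$ is a stable droop steady state, and \eqref{eq:exchange} forces
$\alpha_1=\alpha_2$. For large $d$, a fixed small line angle lowers the
cost, because the losses absorb part of the surplus.
\end{remark}

\subsection{Congestion in Acyclic Networks}

On trees the criterion is vacuous, and the restriction to $\Delta$ can also
be removed.

\begin{theorem}\textbf{(Active Line Limits).}\label{thm:tree}
Consider an instance on a tree that has at least one droop point. Then its
optimal points are exactly its droop points, whichever constraints are
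active.
\end{theorem}

The hypothesis is necessary whenever \eqref{eq:dispatch} is feasible, since
a minimizer then exists by compactness.

\begin{IEEEproof}
Given a droop point, enlarge all limits slightly while keeping
\eqref{eq:limits}. By Theorem~\ref{thm:main}, the point is optimal over the
enlarged feasible set, and hence over the original one.

Conversely, let $\theta^*$ be a minimizer and $\theta^0$ a droop point.
Suppose that $u_i(\theta^*)\le0$ for some inverter $i$. Mark an arc $e$ if
$\theta^0_e>\theta_e^*$. Each summand of \eqref{eq:flow} has a positive
derivative in its line angle. Since $\Pei{i}(\theta^0)>\Pei{i}(\theta^*)$,
some marked arc leaves $i$. Follow marked arcs until reaching a bus $k$ that
no marked arc leaves. At this bus $\Pei{k}(\theta^0)<\Pei{k}(\theta^*)$, so
$k$ is an inverter and $u_k(\theta^*)>u_k(\theta^0)>0$.

The line angles of a tree can be varied independently. Increase the first
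angle of the path from $i$ to $k$, and increase each later angle so as to
keep the intermediate injections fixed. These angles move toward their
values at $\theta^0$, so they respect the line limits. The output of $i$
rises and that of $k$ falls, both at nonzero rates. A small step is feasible
and lowers the cost, a contradiction. Hence $u(\theta^*)>0$, and
Lemma~\ref{lem:droop} applies.
\end{IEEEproof}

\section{Sharp Thresholds for Impedance Angles and Cycle Lengths}
\label{sec:thresholds}

\subsection{Statement of the Thresholds}

We now express the criterion in terms of the longest cycle length $m$ and
the winding angle $w$.

\begin{theorem}\textbf{(Admissible Impedance Angles).}\label{thm:angles}
Fix a graph $G$ and $\varphi\in(0,\pi/2]$.
\begin{enumerate}
\item \textbf{\em Heterogeneous lines:} all layouts on $G$ with
$\varphi_{ij}\le\varphi$ have the equivalence property if and only if
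\begin{equation*}
(m-1)\varphi\le\pi\quad\text{or}\quad\varphi\le\min\{\pi/4,w\}.
\end{equation*}
\item \textbf{\em Uniform lines:} all layouts on $G$ with
$\varphi_{ij}=\varphi$ have the equivalence property if and only if
$\varphi=\pi/2$, or
\begin{equation*}
(m-2)\varphi\le\pi\quad\text{or}\quad\varphi\le\min\{\pi/4,w\}.
\end{equation*}
\item \textbf{\em Prescribed limits:} let $m\ge5$ and $0<\gamma\le\varphi$.
All layouts on $G$ with $\varphi_{ij}\le\varphi$ and $\gamma_{ij}<\gamma$
have the equivalence property if and only if $\varphi+\gamma\le\pi/2$ and
$\gamma\le w$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:angles} lists the thresholds in (i) and (ii). For $m\ge5$ the
lossless case is isolated: an arbitrarily small positive uniform $R/X$ ratio
admits a counterexample.

\begin{table}[t]
\centering
\caption{Largest admissible impedance angle. Lossless networks are
admissible for every $m$.}
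\label{tab:angles}
\begin{tabular}{lcccc}
\toprule
& $m\le3$ & $m=4$ & $m=5$ & $m\ge6$\\
\midrule
Heterogeneous & $\pi/2$ & $\pi/3$ & $\pi/4$ & $\min\{\pi/4,w\}$\\
Uniform & $\pi/2$ & $\pi/2$ & $\pi/3$ & $\min\{\pi/4,w\}$\\
\bottomrule
\end{tabular}
\end{table}

By (iii), small angle limits do not restore the equivalence for
heterogeneous lines that may be arbitrarily inductive. For uniform lines
they do, up to very long cycles. For $0<\gamma<\pi/4$, define
\begin{align*}
q(\gamma)&=\tfrac12\bigl(\cot\gamma\,\artanh(\tan^2\gamma)-\gamma\bigr)
-\tfrac1{12}\gamma^3,\\
M_-(\gamma)&=\frac{2\cos2\gamma}{q(\gamma)\sin\gamma},\\
M_+(\gamma)&=3+\frac{12}{\bigl(\tan\gamma-2\tan(\gamma/2)\bigr)\sin2\gamma}.
\end{align*}
Here $q(\gamma)>0$, because
$\cot\gamma\,\artanh(\tan^2\gamma)\ge\tan\gamma\ge\gamma+\gamma^3/3$.

\begin{theorem}\textbf{(Critical Cycle Length).}\label{thm:length}
Fix $G$ and $0<\gamma<\pi/4$. Consider the layouts on $G$ that have a common
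impedance angle, of any value, and limits $\gamma_{ij}<\gamma$.
\begin{enumerate}
\item If $\gamma\le w$ and $m\le M_-(\gamma)$, then all of them have the
equivalence property.
\item If $\gamma>w$ or $m\ge M_+(\gamma)$, then at least one does not.
\end{enumerate}
Moreover, $M_\pm(\gamma)=24\gamma^{-4}(1+O(\gamma^2))$ as $\gamma\to0$.
\end{theorem}

For $\gamma=15^\circ$, direct evaluation gives $M_->3600$ and $M_+<5200$.
The condition $\gamma\le w$ holds, for example, in a planar network whose
bounded faces have at most 24 lines. With limits below $15^\circ$, every
such network of up to 3600 buses has the equivalence property at every
uniform $R/X$ ratio.

\subsection{Regular Cycles}

Call a cycle \emph{winding-free} if no $\theta\in\overline\Delta$ winds
around it. Case (iv) of the next lemma is the convexity condition of
\cite{RB}. Cases (ii) and (iii) use a cyclic inequality of Wolstenholme
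type, which we prove directly.

\begin{lemma}\textbf{(Sufficient Conditions).}\label{lem:suff}
A cycle $c$ of length $k$ is regular in each of these cases:
\begin{enumerate}
\item all its lines are lossless;
\item $\sum_{e\in c}\varphi_e-\min_{e\in c}\varphi_e\le\pi$;
\item its lines have a common angle $\varphi$ with $(k-2)\varphi\le\pi$;
\item it is winding-free and $\varphi_e+\gamma_e\le\pi/2$ on $c$;
\item it is winding-free, its lines have a common angle $\varphi$ and limits
$\gamma_e\le\gamma<\pi/4$, and $k\le M_-(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $(\theta^*,\mu)$ drive $c$, and let $\theta\in\overline\Delta$. Write
$x_e=\theta_e^*$ and $\delta_e=\theta_e-x_e$. All sums run over $c$, and
$\sum\tau_e=0$.

\textbf{(i):} On a lossless arc,
$|\kappa_e|\sin z_e=(\mu_i-\mu_j)\cos x_e$. So $\mu$ would have to decrease
strictly all the way around $c$. Hence no pair drives $c$.

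In the remaining cases $c$ is winding-free. For (ii) and (iii), this follows
from $\sum\gamma_e<\sum\varphi_e\le2\pi$. Therefore
\begin{equation}\label{eq:zerosum}
\sum x_e=\sum\delta_e=0,\qquad \sum z_e=\sum\psi_e.
\end{equation}

\textbf{(ii) and (iii):} We first show that $\sum z_e\le\pi$. Some arc has
$\tau_e\le0$ and thus $\psi_e\le0$, which settles case (ii). In case (iii)
we may assume $\varphi<\pi/2$ and $\tau\ne0$. The function $\Psi_\varphi$ is
odd and increasing. It is concave, and hence subadditive, on $[0,\infty)$.
Let $T$ be the sum of the positive $\tau_e$. The arcs with $\tau_e<0$
contribute at most $-\Psi_\varphi(T)$ to $\sum\psi_e$. One arc with
$\tau_e>0$ contributes at most $\Psi_\varphi(T)$. At most $k-2$ arcs remain,
so $\sum\psi_e\le(k-2)\varphi\le\pi$.

Next, we claim that if $z_1,z_2>0$ and $z_1+z_2<\pi$, then
\begin{equation}\label{eq:merge}
\rho(z_1,\delta_1)+\rho(z_2,\delta_2)
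-\rho(z_1+z_2,\delta_1+\delta_2)\ge0.
\end{equation}
Put $b_l=\cot z_l$, $b=b_1+b_2>0$, $b_{12}=\cot(z_1+z_2)$, and
$A_l=(b_l+\ii)e^{\ii\delta_l}$. Then
$\rho(z_l,\delta_l)=b_l-\operatorname{Re}A_l$. The identity
$b_1b_2-1=b\,b_{12}$ gives
\begin{align*}
A_1A_2&=b\,(b_{12}+\ii)e^{\ii(\delta_1+\delta_2)},\\
|A_1|^2+|A_2|^2&=b^2-2b\,b_{12}.
\end{align*}
Expanding the square now shows that the left side of \eqref{eq:merge} equals
$|b-A_1-\overline{A_2}|^2/(2b)$, which proves the claim.

Use \eqref{eq:merge} to merge the first $k-1$ arcs, and let
$z=z_1+\dots+z_{k-1}$. By \eqref{eq:zerosum},
\begin{align*}
R_c&\ge\rho(z,-\delta_k)+\rho(z_k,\delta_k)\\
&=(\cot z+\cot z_k)(1-\cos\delta_k).
\end{align*}
This is nonnegative because $z+z_k\le\pi$.

\textbf{(iv):} Taylor's theorem and \eqref{eq:zerosum} give
\begin{equation}\label{eq:taylor}
2R_c=\sum\frac{\cos\zeta_e}{\sin z_e}\,\delta_e^2,
\qquad|\zeta_e|\le|\psi_e|+\gamma_e,
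\end{equation}
with $\zeta_e$ between $z_e$ and $z_e+\delta_e$. Every term is nonnegative.

\textbf{(v):} By (i) and (iv), we may assume
$\pi/2-\gamma<\varphi<\pi/2$. In particular, $\gamma<\varphi$. Define
\begin{equation*}
\sigma_e=\tan\psi_e+\tan x_e=\frac{\sin z_e}{\cos\psi_e\cos x_e}>0
\end{equation*}
and $S=\sum\sigma_e$. We first bound $S$, and then use this bound to control
the negative terms of \eqref{eq:taylor}.

On $(-\varphi,\varphi)$, let
\begin{equation}\label{eq:H}
\begin{aligned}
H(x)&=\tan\varphi\,\artanh\Bigl(\frac{\tan x}{\tan\varphi}\Bigr)\\
&=\sum_{l\ge0}\frac{\tan^{2l+1}x}{(2l+1)\tan^{2l}\varphi}.
\end{aligned}
\end{equation}
By \eqref{eq:Psi}, $H(\psi_e)=\frac12\tau_e\tan\varphi$, so
$\sum H(\psi_e)=0$. The function $H-\tan$ is odd and increasing, and
$\psi_e>-x_e$. Hence $\sigma_e\le H(\psi_e)+H(x_e)$, and summing gives
$S\le\sum H(x_e)$.

Write $H(x)=x+x^3/3+h(x)$. The Taylor coefficients of the tangent are
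nonnegative. So $h$ is odd, and $h(x)/x$ is nonnegative and nondecreasing on
$(0,\varphi)$. For $|x|\le\gamma$ we therefore have
\begin{equation*}
h(x)\le\frac{h(\gamma)}{\gamma}\max\{x,0\},\qquad
x^3\le\frac{3\gamma^2x+\gamma^3}{4},
\end{equation*}
where the second bound is $(\gamma-x)(x+\gamma/2)^2\ge0$. Since
$\sum x_e=0$, we also have $\sum\max\{x_e,0\}\le k\gamma/2$. It follows that
\begin{equation*}
S\le k\Bigl(\frac{\gamma^3}{12}+\frac{h(\gamma)}2\Bigr)
=k\Bigl(\frac{H(\gamma)-\gamma}{2}-\frac{\gamma^3}{12}\Bigr).
\end{equation*}
By \eqref{eq:H}, $H(\gamma)$ decreases as $\tan\varphi$ increases, and
$\tan\varphi>\cot\gamma$. Consequently,
\begin{equation}\label{eq:S}
S\le k\,q(\gamma)\le2\cos2\gamma/\sin\gamma.
\end{equation}

Since $|\tan\psi_e|\le\sigma_e+\tan\gamma$, the coefficients in
\eqref{eq:taylor} satisfy
\begin{align*}
\frac{\cos\zeta_e}{\sin z_e}
&\ge\frac{\cos\gamma-|\tan\psi_e|\sin\gamma}{\sigma_e\cos x_e}\\
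&\ge\frac{\cos2\gamma}{\sigma_e\cos\gamma}-\tan\gamma.
\end{align*}
Let $N=\sum|\delta_e|$. The Cauchy--Schwarz inequality gives
$\sum\delta_e^2/\sigma_e\ge N^2/S$. Since $\sum\delta_e=0$, each
$|\delta_e|$ is at most $N/2$, so $\sum\delta_e^2\le N^2/2$. Thus
\begin{equation*}
2R_c\ge N^2\Bigl(\frac{\cos2\gamma}{S\cos\gamma}-\frac{\tan\gamma}2\Bigr),
\end{equation*}
which is nonnegative by \eqref{eq:S}.
\end{IEEEproof}

\subsection{Obstructions and Proofs of the Thresholds}

\begin{lemma}\textbf{(Two Obstructions).}\label{lem:obstr}
A layout has a cycle that is not regular in each of these cases:
\begin{enumerate}
\item \textbf{\em Winding:} all lines have angle $\varphi'$ and limit
$\gamma'$, with $w<\gamma'<\varphi'<\pi/2$;
\item \textbf{\em Negative curvature:} some pair drives a cycle that has two
distinct arcs $e_1,e_2$ with $z_{e_1}+z_{e_2}>\pi$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
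\textbf{(i):} Cycle sums are locally constant on the compact set where all
$|\theta_e|\le\pi/2$. So the infimum $w>0$ is attained at some $\theta^*$,
which lies in $\Delta$. The arcs with $\theta_e^*=w$ contain a cycle $c$.
Otherwise some $y\in\real^n$ would satisfy $y_i>y_j$ on all these arcs
$(i,j)$. For small $\epsilon>0$, the point $\theta^*-\epsilon y$ would then
still wind and have a smaller largest line angle.

The pair $(\theta^*,\one)$ drives $c$ with $z_e=w$. For $\theta=0$, every
term of $R_c$ equals $(\cos w-1)/\sin w<0$.

\textbf{(ii):} Removing $e_1$ and $e_2$ splits the cycle into two paths.
Shift the angles of the buses on one path by a small $\delta\ne0$. The new
point lies in $\Delta$, and
$R_c=(\cot z_{e_1}+\cot z_{e_2})(1-\cos\delta)<0$.
\end{IEEEproof}

To apply case (ii), we number the arcs of a longest cycle $1,\dots,m$ and
prescribe vectors $x,\tau\in\real^m$, each with zero sum. Such a $\tau$ comes
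from some $\mu>0$. Suppose that the partial sums of $x$ lie in an interval
of length $L<\pi/2$. Then there is a $\theta^*$ with $\theta_e^*=x_e$ on the
cycle and $|\theta^*_{ij}|\le L$ on \emph{every} line of $G$. To obtain it,
give all buses off the cycle the angle of one bus on it.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:angles}]
By Theorem~\ref{thm:main}, it suffices to decide whether all cycles are
regular. If all limits are below $w$, every cycle is winding-free.
Sufficiency in all three parts therefore follows from cases (i)--(iv) of
Lemma~\ref{lem:suff}.

We turn to necessity, and put $\gamma=\varphi$ in parts (i) and (ii). In
part (ii) we may assume $\varphi<\pi/2$. If $\gamma>w$, then
Lemma~\ref{lem:obstr}(i) supplies a counterexample in the required class.
For the other cases we take $r<\gamma$ and
\begin{equation*}
\tau=(-(m-1)T,\,T,\dots,T),
\end{equation*}
where $T$ is so large that $p:=\Psi_\varphi(T)>r$. Note that $p\to\varphi$
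as $T\to\infty$.

\emph{Heterogeneous lines.} Two cases remain in parts (i) and (iii): either
$m\ge5$ and $\varphi+\gamma>\pi/2$, or $m=4$ and $\gamma=\varphi>\pi/3$.
Give arc 1 an impedance angle $\eta\in(0,r)$, and give all other lines the
angle $\varphi$. Choose $s$ with $\Psi_\eta((m-1)T)<s<\eta$. Give arc 1 a
limit in $(s,\eta)$, and all other lines a limit in $(r,\gamma)$. Set
\begin{equation*}
x=\begin{cases}
(s,-r,r,-s), & m=4,\\
(s,-r,r,-r,r-s,0,\dots,0), & m\ge5.
\end{cases}
\end{equation*}
The partial sums lie in $[s-r,s]$, so $\theta^*\in\Delta$. We have $z_1>0$
by the choice of $s$, and $z_e=x_e+p>0$ on the other arcs. Now let
$r\to\gamma$, $\eta\to0$, and $T\to\infty$. Then
\begin{align*}
z_3+z_4&=r-s+2p\to3\varphi, && m=4,\\
z_3+z_5&=2r-s+2p\to2(\gamma+\varphi), && m\ge5.
\end{align*}
Both limits exceed $\pi$, so Lemma~\ref{lem:obstr}(ii) applies.

\emph{Uniform lines.} Two cases remain in part (ii): either $m=5$ and
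$\varphi>\pi/3$, or $m\ge6$ and $\varphi>\pi/4$. Take $r>\varphi/2$, and
choose $s$ with $\Psi_\varphi((m-1)T)<s<\varphi$, so that $s>r$. Give all
lines a limit in $(s,\varphi)$. Set
\begin{equation*}
x=\begin{cases}
(s,-r,r,-r,r-s), & m=5,\\
(s,-r,r,-r,2r-s,-r,0,\dots,0), & m\ge6.
\end{cases}
\end{equation*}
The partial sums lie in $[0,s]$, so $\theta^*\in\Delta$. Again $z_1>0$, and
$z_e\ge p-r>0$ on the other arcs. Moreover, $z_3+z_5>4r-\varphi$ if $m=5$,
and $z_3+z_5>5r-\varphi$ if $m\ge6$. For $r$ close to $\varphi$ these bounds
exceed $\pi$, and Lemma~\ref{lem:obstr}(ii) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:length}]
We again use Theorem~\ref{thm:main}. Part (i) follows from
Lemma~\ref{lem:suff}(v). If $\gamma>w$, part (ii) follows from
Lemma~\ref{lem:obstr}(i).

Let $m\ge M_+(\gamma)$ and $k=\lfloor m/3\rfloor>(m-3)/3$. For $r<\gamma$
close to $\gamma$, we have
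\begin{equation*}
k\bigl(\tan r-2\tan\tfrac r2\bigr)>\frac4{\sin2r}=2\tan r+2\cot r.
\end{equation*}
In particular, $k\ge2$. Let $x$ consist of $k$ copies of $(r,-r/2,-r/2)$
followed by zeros. Its partial sums lie in $[0,r]$. Give all lines a limit
in $(r,\gamma)$, so that $\theta^*\in\Delta$.

Select two arcs $e_1,e_2$ on which $x$ equals $r$, and let $\sum'$ denote
the sum over the other arcs. Then $\sum'\tan x_e>2\tan(\pi/2-r)$. The
function $H$ in \eqref{eq:H} is an increasing bijection from
$(-\varphi,\varphi)$ to $\real$, and it tends to the tangent as
$\varphi\to\pi/2$. So we can fix a small $\eta>0$ and a common angle
$\varphi<\pi/2$ close to $\pi/2$ such that
\begin{equation*}
K:=\tfrac12{\sum}'H(x_e-\eta)>H(\pi/2-r).
\end{equation*}
Set $\psi_{e_1}=\psi_{e_2}=H^{-1}(K)$, and set $\psi_e=\eta-x_e$ on the other
arcs. These values correspond to $\tau_e=2H(\psi_e)\cot\varphi$, which sum
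to zero. Now $z_{e_1}=z_{e_2}>\pi/2$, and $z_e=\eta$ on the other arcs.
Lemma~\ref{lem:obstr}(ii) completes part (ii).

The asymptotics follow from $q(\gamma)=\gamma^3/12+O(\gamma^5)$ and
$\tan\gamma-2\tan(\gamma/2)=\gamma^3/4+O(\gamma^5)$.
\end{IEEEproof}

\section{Decentralized Selection of Droop Coefficients}
\label{sec:game}

The lossless rule $D_i=\beta/\alpha_i$ needs no network model, whereas
\eqref{eq:rule} involves the delivery factors. We show that each inverter
can obtain its factor from the response of the steady-state frequency to its
own coefficient.

Fix $\alpha>0$ and an instance of a layout whose cycles are all regular. Let
$\mc D$ be the set of coefficients $D>0$ that produce a strictly feasible
droop point.

\begin{lemma}\textbf{(Frequency Sensitivity).}\label{lem:sens}
The set $\mc D$ is open, and the frequency $\omega$ of such a droop point is
a well-defined smooth function of $D\in\mc D$. Moreover,
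\begin{equation}\label{eq:sens}
g_i(D):=-\frac{\partial\ln|\omega|}{\partial D_i}
=\frac{\lambda_i}{\sum_{j\in\mc V_I}\lambda_jD_j},
\end{equation}
and all $D,D'\in\mc D$ satisfy
\begin{equation}\label{eq:logconvex}
\ln|\omega(D')|\ge\ln|\omega(D)|-g(D)^T(D'-D).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take strictly feasible droop points with data $(D,\omega)$ and
$(D',\omega')$. Let $\lambda_I$ collect the delivery factors of the
inverters at the first point. Lemmas~\ref{lem:droop} and~\ref{lem:support}
give
\begin{equation}\label{eq:two}
|\omega'|\,\lambda_I^TD'\ge|\omega|\,\lambda_I^TD.
\end{equation}
Taking $D'=D$ and exchanging the two points shows that $D$ determines
$\omega$.

Extend $D$ by zeros on the loads. The steady-state equation is
$\Pe(\theta)+\omega D=P^*$. The range of $J$ is $\lambda^\perp$, and
$\lambda^TD>0$. So the derivative in $(\theta,\omega)$ is invertible once
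one angle is fixed. The implicit function theorem gives openness and
smoothness. Differentiating the equation and multiplying by $\lambda^T$
gives \eqref{eq:sens}.

Finally, \eqref{eq:two} reads $\ln|\omega'|\ge\ln|\omega|-\ln(g^TD')$. Since
$g^TD=1$, we have $\ln(g^TD')\le g^T(D'-D)$, and \eqref{eq:logconvex}
follows.
\end{IEEEproof}

Assign to inverter $i$ the index
\begin{equation*}
C_i(D)=\ln|\omega(D)|+\tfrac12\alpha_iD_i^2,
\end{equation*}
which involves only its own parameters and its measured frequency. These
indices define an exact potential game in the sense of \cite{MS}.

\begin{theorem}\textbf{(Local Optimality Rule).}\label{thm:game}
Suppose that all cycles are regular. For $D^*\in\mc D$, statements
(i)--(iii) are equivalent:
\begin{enumerate}
\item \textbf{\em Nash equilibrium:} no inverter can lower its index by
changing only its own coefficient within $\mc D$;
\item \textbf{\em Local rule:} $D_i^*=g_i(D^*)/\alpha_i$ for all
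$i\in\mc V_I$;
\item \textbf{\em Global optimality:} the droop point of $D^*$ globally
minimizes \eqref{eq:dispatch}, and $\sum_i\alpha_i(D_i^*)^2=1$.
\end{enumerate}
Such a $D^*$ exists if and only if \eqref{eq:dispatch} has a strictly
feasible global minimizer, and it is then unique. In that case every
solution of
\begin{equation}\label{eq:adapt}
\dot D_i=g_i(D)-\alpha_iD_i,\qquad i\in\mc V_I,
\end{equation}
satisfies, as long as it remains in $\mc D$,
\begin{equation*}
\|D(t)-D^*\|_2\le e^{-t\min_i\alpha_i}\|D(0)-D^*\|_2.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Statement (ii) is the first-order condition for (i). If (ii) holds, then
\eqref{eq:logconvex} shows that the potential $\Phi(D)=\ln|\omega(D)|+f(D)$
satisfies
\begin{equation*}
\Phi(D)\ge\Phi(D^*)+f(D-D^*),\qquad D\in\mc D.
\end{equation*}
A change of $D_i$ alone changes $C_i$ and $\Phi$ by the same amount. This
proves (i), and the displayed bound also gives uniqueness.

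By \eqref{eq:sens}, statement (ii) is equivalent to \eqref{eq:rule} together
with $\sum_i\alpha_i(D_i^*)^2=1$. By Theorem~\ref{thm:main}, this is (iii).
The existence claim follows from Lemmas~\ref{lem:droop} and~\ref{lem:min}
after scaling $D$.

Adding \eqref{eq:logconvex} for the two orderings of $D$ and $D^*$ gives
$(g(D)-g(D^*))^T(D-D^*)\le0$. Along \eqref{eq:adapt}, it follows that
\begin{equation*}
\tfrac12\tfrac{d}{dt}\|D-D^*\|_2^2
\le-\sum\nolimits_i\alpha_i(D_i-D_i^*)^2,
\end{equation*}
which gives the stated decay.
\end{IEEEproof}

\begin{remark}\textbf{(Scope of the Local Rule).}
In a lossless network $g_i=1/\sum_jD_j$, and (ii) reduces to the rule of
\cite{DSB}. The rate in Theorem~\ref{thm:game} does not depend on the
network, and every closed ball centered at $D^*$ and contained in $\mc D$ is
invariant. The law \eqref{eq:adapt} assumes that the network is at steady
state and that $g_i$ is measured exactly. We do not analyze the errors that
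arise when $g_i$ is estimated by small changes of $D_i$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

At constant voltage magnitudes and under \eqref{eq:limits} and
\eqref{eq:deficit}, we characterized the lossy layouts on which uncongested
droop steady states and dispatch minimizers coincide in every instance. The
characterization gives exact impedance thresholds for every graph. For
uniform lines it gives the asymptotically exact critical cycle length
$24/\gamma^4$.

Several questions remain. The stability statements are local, and active
line limits at the operating point are treated only on trees. When the
criterion fails, some instance violates the equivalence, but others may
still satisfy it. Variable voltage magnitudes and the joint dynamics of
\eqref{eq:droop} and \eqref{eq:adapt} require further analysis.

\begin{thebibliography}{99}

\bibitem{DSB} F.~D\"orfler, J.~W. Simpson-Porco, and F.~Bullo, ``Breaking the
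hierarchy: Distributed control and economic optimality in microgrids,''
\emph{IEEE Trans. Control Netw. Syst.}, 2016; arXiv:1401.1767.

\bibitem{ZMD} C.~Zhao, E.~Mallada, and F.~D\"orfler, ``Distributed frequency
control for stability and economic dispatch in power networks,'' in
\emph{Proc. American Control Conf.}, 2015.

\bibitem{DG} F.~D\"orfler and S.~Grammatico, ``Gather-and-broadcast frequency
control in power systems,'' \emph{Automatica}, 2017; arXiv:1605.09560.

\bibitem{IG} A.~Iraniparast and D.~Gro{\ss}, ``Stability and convergence of
multi-converter systems using projection-free power-limiting droop
control,'' arXiv:2602.16036, 2026.

\bibitem{KBKH} L.~K\"olsch \emph{et al.}, ``Steady-state optimal frequency
control for lossy power grids with distributed communication,''
arXiv:1909.07859, 2019.

\bibitem{XDS} H.~Xu, A.~D. Dom\'inguez-Garc\'ia, and P.~W. Sauer, ``Adaptive
coordination of distributed energy resources in lossy power distribution
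systems,'' arXiv:1711.04157, 2017.

\bibitem{WW} A.~J. Wood and B.~F. Wollenberg, \emph{Power Generation,
Operation, and Control}, 2nd~ed. Wiley, 1996.

\bibitem{ZT} B.~Zhang and D.~Tse, ``Geometry of injection regions of power
networks,'' \emph{IEEE Trans. Power Syst.}, vol.~28, no.~2, 2013;
arXiv:1107.1467.

\bibitem{LTZ} J.~Lavaei, D.~Tse, and B.~Zhang, ``Geometry of power flows and
optimization in distribution networks,'' \emph{IEEE Trans. Power Syst.},
2014; arXiv:1204.4419.

\bibitem{MSL} R.~Madani, S.~Sojoudi, and J.~Lavaei, ``Convex relaxation for
optimal power flow problem: Mesh networks,'' \emph{IEEE Trans. Power Syst.},
2015.

\bibitem{RB} R.~Baldick, \emph{Applied Optimization: Formulation and
Algorithms for Engineering Systems}. Cambridge Univ. Press, 2006.

\bibitem{ZPLB} H.~Zhang, S.~Park, J.~Lavaei, and R.~Baldick, ``Uniqueness of
power flow solutions using graph-theoretic notions,'' preprint, 2020.

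\bibitem{DJB} R.~Delabays, S.~Jafarpour, and F.~Bullo, ``Multistability and
anomalies in oscillator models of lossy power grids,'' \emph{Nature
Communications}, 2022; arXiv:2202.02439.

\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the
Mathematical Sciences}. SIAM, 1994.

\bibitem{MS} D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games
and Economic Behavior}, vol.~14, pp.~124--143, 1996.

\end{thebibliography}

\end{document}
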